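# Weight Decay as a Size-Independent Regularizer for Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers are routinely trained with weight decay. Known generalization bounds for them, however, either grow with the size of the model or require norms stronger than the one being penalized. We prove that a bound $R$ on the sum of the squared weights suffices to control the Rademacher complexity of softmax transformers at rate $\widetilde O(m^{-1/2})$. The bound does not depend, even logarithmically, on depth, number of heads, embedding dimension, hidden width, vocabulary size or context length. With accompanying lower bounds, this determines the sample complexity up to factors logarithmic in $1/\varepsilon$ and a fixed power of $R$. It is $e^{R}/\varepsilon^2$ at unrestricted depth and $R^{6L}/\varepsilon^2$ for a fixed number $L$ of blocks. The proof writes the network as a sum of rank-one updates, whose total mass is controlled by nuclear norms, and drops almost all of them at random.

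## 1 INTRODUCTION

Modern sequence models can be enlarged in many directions: more layers, more heads, wider embeddings, longer contexts. The penalty used to train them stays the same throughout. It is therefore natural to ask whether the penalty alone limits the amount of data they need.

Formally, given $m$ labeled sequences, the parameters $\theta$ are fitted through
$$\min_\theta\ \frac1m\sum_{i=1}^m \ell_\theta(X_i,Y_i)+\lambda\|\theta\|^2, \tag{1}$$
where $\|\theta\|^2$ is the sum of the squares of all trainable weights. The generalization of (1) is governed by the classes
$$\{\ell_\theta:\ \|\theta\|^2\le R\}. \tag{2}$$

There are two established ways to bound the capacity of (2). Counting parameters needs no norm constraint, but the result grows with the model. Covering each layer exploits the norms, but for transformers it has relied on mixed norms such as $\|\cdot\|_{2,1}$, which can exceed the Frobenius norm by the square root of the dimension. Neither shows that (2) is learnable once the architecture is left unrestricted.

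In this paper we show that it is, and we determine the price. Our contributions are as follows.

1. We bound the Rademacher complexity of (2) by $e^{R/2}\,\mathrm{poly}(R,\log m)/\sqrt m$, uniformly over all sizes. The result covers causal masks, learned embeddings, normalization and the next-token cross-entropy loss.
2. We deduce this from a finer bound. It is linear in the usual product of Lipschitz constants, and polynomial in the total nuclear norm of the updates and in the largest Frobenius norm of a query–key or readout matrix.
3. We prove that the factor $e^{R/2}$ is necessary. For $L$ blocks, we show that the correct factor is $R^{3L+O(1)}$.

**Paper outline.** Section 2 discusses earlier work. Section 3 defines the model and states the main theorem. Sections 4, 5 and 6 develop the upper bound, Section 7 gives the lower bounds, and Section 8 concludes. Complete proofs follow the references, in the Supplementary Material.

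## 2 RELATED WORK

Size-independent capacity control goes back to Bartlett [2]. For feed-forward networks under Frobenius constraints, it was developed by Neyshabur et al. [13], Golowich et al. [10], Vardi et al. [20] and Magen and Shamir [12]; see also [22]. E et al. [8] give depth-independent bounds for residual networks under a weighted path norm. These models have no attention.

For transformers, Edelman et al. [9] prove bounds in terms of $(2,1)$-norms, with logarithmic dependence on dimension and context length and explicit dependence on depth. Trauger and Tewari [19] remove the context length under entrywise or mixed norm constraints, and retain a dependence on dimension. Sakai and Imaizumi [18] use layerwise Schatten norms for a given architecture, and Yang et al. [21] characterize the VC dimension. To our knowledge, no earlier bound is free of all size parameters under weight decay alone.

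Our proof uses several known ideas. Weight decay on the factors of an attention head controls the nuclear norms of their products [11]. Sparsification by sampling is due to Maurey [16]. Cavazza et al. [5] compute the variance caused by dropping the columns of a factorization, and relate it to the squared nuclear norm when columns may be duplicated. We use their duplication step and the same type of variance calculation. Randomized telescoping sums appear in Rhee and Glynn [17]. Daniely and Granot apply them to the neurons of a two-layer network [7], within their description-length framework [6].

Three further steps are needed here. We need a norm in which attention is stable at every context length, a dimension-free description of scores and normalizations, and a single sampling budget for all layers.

## 3 TRANSFORMERS OF ARBITRARY SIZE

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\star$ for the operator, Frobenius and nuclear norms. The symbol $\lesssim$ hides absolute constants only.

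An input is a sequence $X=(x_1,\dots,x_T)$ of any length, with $x_t\in\mathbb R^d$ and $|x_t|\le1$. One-hot tokens and positional codes can be accommodated by padding and scaling. The following objects are fixed in advance:

- a matrix $E_0$ with $\|E_0\|\le1$, for instance $0$ or $I$;
- a $1$-Lipschitz activation $\sigma$ with $\sigma(0)=0$;
- for each $T$, a row-stochastic $T\times T$ *mask* $M$, shared by all heads.

Full attention has $M_{st}=1/T$, and causal attention has $M_{st}=\mathbf 1\{t\le s\}/s$.

The residual stream starts from $h^0_t=(E_0+E)x_t$. It passes through $L$ blocks, that is, $2L$ sublayers:
$$h^{l}=h^{l-1}+F_l(h^{l-1}).$$
Each sublayer reads the normalized stream $n_t=h_t/\max(1,|h_t|)$, the normalization used in [9]. An odd sublayer is a sum of any number of heads, each with its own matrices $Q,K,V,O$ of any inner dimensions. With $A=Q^\top K$ and $B=OV$,
$$F_l(h)_s=\sum_{\text{heads}}B\sum_t\pi_{st}\,n_t,\qquad \pi_{st}=\frac{M_{st}\exp(n_s^\top An_t)}{\sum_{t'}M_{st'}\exp(n_s^\top An_{t'})}.$$
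An even sublayer is a perceptron of any width, $F_l(h)_s=U\sigma(Wn_s)=\sum_ku_k\sigma(\langle w_k,n_s\rangle)$.

A readout matrix $C$ acts on the final normalized stream. We consider two outputs: the scalar prediction $Cn_t$, when $C$ has one row, and the cross-entropy of the logits $Cn_t$ against a label $y_t$ from a finite vocabulary. The output is either taken at the last position or averaged over positions, according to a fixed convention.

The parameter $\theta$ collects $E$, $C$ and all the matrices $Q,K,V,O,U,W$. Let $\mathcal F_{R,L}$ be the class of outputs of networks with $L$ blocks and $\|\theta\|^2\le R$. Let $\mathcal F_{R,\infty}$ be the union over $L$. For a class $\mathcal F$, put
$$\mathfrak R_m(\mathcal F)=\sup\ \mathbb E_\epsilon\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\epsilon_if(X_i,Y_i).$$
Here the $\epsilon_i$ are independent signs, and the outer supremum runs over all dimensions, vocabularies and samples.

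**Theorem 1.** *Let $R\ge1$. Set $\Lambda_{R,\infty}=e^{R/2}$ and $\Lambda_{R,L}=\min\{e^{R/2},(1+\frac R{3L})^{3L}\}$. For both outputs and every $L\le\infty$,*
$$\mathfrak R_m(\mathcal F_{R,L})\ \lesssim\ \Lambda_{R,L}\,R^{6}\,\frac{\log^{7/2}(em)}{\sqrt m}. \tag{3}$$

The cross-entropy of these networks lies within $2\sqrt R$ of the logarithm of the vocabulary size. The standard symmetrization bound therefore applies. With probability $1-\delta$ over $m$ i.i.d. sequences, the population loss of every such network exceeds its training loss by at most a constant times the right side of (3) plus $O(\sqrt{R\log(2/\delta)/m})$.

## 4 FROM WEIGHT DECAY TO THE NUCLEAR NORM

Theorem 1 follows from a statement that separates the roles of the matrices. Define
$$\lambda_l=\sum_{\text{heads}}\|B\|(1+2\|A\|)\quad(l\text{ odd}),\qquad \lambda_l=\|U\|\|W\|\quad(l\text{ even}).$$
For $S,a,\Lambda\ge1$, let $\mathcal F(S,a,\Lambda)$ consist of the outputs of all networks, of any size, such that
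$$\|E\|_F^2+\sum_{\text{all heads}}\|B\|_\star+\sum_{\text{all neurons}}|u_k||w_k|\le S,\qquad \prod_l(1+\lambda_l)\le\Lambda,$$
and such that $\|C\|_F\le a$ and $\|A\|_F\le a$ for each head.

**Theorem 2.** *For both outputs,*
$$\mathfrak R_m(\mathcal F(S,a,\Lambda))\ \lesssim\ \Lambda\,(aS)^3\,\frac{\log^{7/2}(em)}{\sqrt m}.$$

**Proposition 1.** *For $R\ge1$, $\mathcal F_{R,L}\subseteq\mathcal F(R,R,\Lambda_{R,L})$.*

Together these give Theorem 1.

To explain the role of $S$, fix a sample and let $Z$ be the set of its (sequence, position) pairs. A stream is a map $h:Z\to\mathbb R^d$. A *unit* $g$ sends a stream to a function $g[h]:Z\to[-1,1]$ of one of three types:

1. $\psi(\langle w,n(z)\rangle)$, where $|w|\le1$ and $\psi$ is $1$-Lipschitz with $\psi(0)=0$;
2. $\sum_{z'}\pi(z,z')\langle w,n(z')\rangle$, where $|w|\le1$ and $\pi$ is computed from some $A$ with $\|A\|_F\le a$;
3. $\big(\mathrm{lse}(Cn(z))-(Cn(z))_{y(z)}\big)/(2a)$, where $\|C\|_F\le a$ and $\mathrm{lse}$ is the logarithm of the *average* of the exponentials.

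The third type is the cross-entropy, up to an additive constant and the factor $2a$.

Expand each $B$ by its singular value decomposition. Write each neuron with $w_k\neq0$ using $\psi(v)=\sigma(|w_k|v)/|w_k|$. Every sublayer then takes the form
$$F_l(h)=\sum_{k\in I_l}\mu_k\,g_k[h]\,u_k,\qquad |u_k|=1,\quad \mu_k>0,\quad \sum_l\sum_{k\in I_l}\mu_k\le S, \tag{4}$$
with units $g_k$ of the first two types.

**Remark 1.** A term of (4) can be replaced by several copies that share its mass equally. This changes neither $F_l$ nor the total mass, so all $\mu_k$ may be assumed as small as we wish.

## 5 VARIABLE LENGTH CONTEXTS

We need a norm in which to compare streams. Approximating every position uniformly introduces a factor $\log T$ in dimension-free covers. In a mean-square norm, the length-independent Lipschitz bounds for attention are exponential in the size of the scores [4]. We use an $L^p$ norm between these extremes, with a measure adapted to the mask.

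View $M$ as a Markov kernel on $Z$. Let $\nu_0$ be the law of the readout position (last, or uniform) in a uniformly chosen sequence. Set
$$\nu=\sum_{k\ge0}2^{-k-1}\nu_0M^k,\qquad\text{so that}\qquad \nu_0\le2\nu,\quad \nu M\le2\nu. \tag{5}$$
Write $\|\cdot\|_p$ for the norm of $L^p(\nu)$.

**Proposition 2.** *For $p\ge2$ and any two streams,*
$$\|F_l(h)-F_l(h')\|_p\le e^{3a/p}\lambda_l\,\|h-h'\|_p.$$

The exponential factor disappears once $p$ is of order $a$. The next result shows that the exponent costs only a linear factor in metric entropy.

**Proposition 3.** *Fix $b\ge1$, a map $\Phi$ from $Z$ to a Euclidean ball of radius $b$ about the origin, and a matrix $G_0$ with $\|G_0\|\le1$. Let $\mathcal G$ be the set of all $g[h]$, where $g$ is a unit and $h=(G_0+G_1)\Phi$ with $\|G_1\|_F\le b$. For $q\ge2a$ and $0<\delta\le1$, the set $\mathcal G$ has a $\delta$-net in $L^q(\nu)$ of log-cardinality $\lesssim q\,a^2b^8/\delta^2$.*

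The proposition covers only the scalar functions that can be read from the stream. Covering the stream itself would cost a factor $d$.

## 6 DROPPING HEADS AND NEURONS

Fix $\tau>0$ and an integer $J\ge\max(1,\log\Lambda)$. Set
$$p=3aJ,\qquad q=pJ,\qquad \omega_j=3\cdot2^j/\tau.$$
By Remark 1, assume $\tau\mu_k\le1$ for all $k$.

A *list* $D$ is a finite sequence of pairs $(j_i,\varphi_i)$, with $1\le j_i\le J$ and $\varphi_i:Z\to[-1,1]$. Define
$$\omega(D)=\sum_i\omega_{j_i},\qquad \mathrm{cost}(D)=\sum_i4^{j_i},\qquad \Phi_D(z)=\big(x(z),(\sqrt{\omega_{j_i}}\,\varphi_i(z))_i\big).$$
Let $\mathcal G(D)$ be the class of Proposition 3 for $\Phi_D$, $G_0=[E_0,0]$ and $b^2=S+\omega(D)$. For each $D$ and $j\ge1$, fix a smallest $2^{-j-1}$-net $\mathcal N_j(D)$ of $\mathcal G(D)$ in $L^q(\nu)$. Let $\mathcal N_0(D)=\{0\}$. These choices do not depend on $\theta$.

> **Algorithm 1: Random thinning of a transformer**
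>
> Start with the empty list $D$ and $\hat h^0=h^0$. For $l=1,\dots,2L$, initialize $\hat h^l=\hat h^{l-1}$ and process each $k\in I_l$ in turn:
>
> 1. For $j=0,\dots,J$, choose $g^{(j)}\in\mathcal N_j(D)$ closest to $g_k[\hat h^{l-1}]$ in $L^q(\nu)$.
> 2. For $j\ge1$, let $\varphi^{(j)}$ be $2^j(g^{(j)}-g^{(j-1)})/3$, clipped to $[-1,1]$.
> 3. Select at most one level, choosing $j\in\{1,\dots,J\}$ with probability $\tau\mu_k4^{-j}$. If none is selected, drop the term.
> 4. If $j$ is selected, append $(j,\varphi^{(j)})$ to $D$ and add $\omega_j\varphi^{(j)}u_k$ to $\hat h^l$.

The algorithm is a proof device and plays no part in training.

**Proposition 4.** *For a network in $\mathcal F(S,a,\Lambda)$, the output of Algorithm 1 satisfies $\mathbb E\,\omega(D)\le3S$, $\mathbb E\,\mathrm{cost}(D)\le\tau SJ$ and*
$$\big(\mathbb E\|\hat h^{2L}-h^{2L}\|_p^2\big)^{1/2}\le8\Lambda\Big(9S2^{-J}+6\sqrt{pSJ/\tau}\Big).$$

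The variance is proportional to $S/\tau$ and the cost to $\tau S$. Their product depends on the squared total mass, and not on how many heads, neurons or layers share it. The list records neither the directions $u_k$ nor the layers from which its entries came. Counting lists therefore yields Theorem 2.

**Remark 2.** Rotary position embeddings replace the score by $\sum_{f\le F}\langle Q_fn_s,R_f(s,t)K_fn_t\rangle$. Here $Q_f,K_f$ are two-row blocks of $Q,K$, and the rotations $R_f(s,t)$ are fixed and common to all heads. Theorems 1 and 2 then hold with an extra factor $\sqrt{\log(2F)}$, after replacing $\|A\|$ and $\|A\|_F$ by $\|Q\|_F\|K\|_F$.

## 7 LOWER BOUNDS

The leading factor in (3) is a property of the class itself.

**Theorem 3.** *Consider scalar prediction at the last position, with full attention, ReLU activation and $E_0=0$. Then*
$$\mathfrak R_m(\mathcal F_{R,\infty})\ge\frac1{10}\min\Big\{1,\frac{e^{R/2}}{\sqrt m}\Big\}\quad(R\ge3),$$
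$$\mathfrak R_m(\mathcal F_{R,L})\ge\frac12\min\Big\{1,\frac{(R/(11L))^{3L}}{\sqrt m}\Big\}\quad(R\ge21L).$$
*In each case, the class shatters $m$ sequences with margin at least the right-hand side.*

Let $m(\varepsilon)$ be the sample size beyond which $\mathfrak R_m\le\varepsilon$. In this setting, for $\varepsilon<1/10$ and unrestricted depth, Theorems 1 and 3 give
$$\frac{e^R}{\varepsilon^2}\ \lesssim\ m(\varepsilon)\ \lesssim\ \frac{e^R}{\varepsilon^2}\,R^{12}\big(R+\log(1/\varepsilon)\big)^7.$$
At fixed $L$ they give $m(\varepsilon)=R^{6L+O(1)}/\varepsilon^2$, up to logarithms and constants depending on $L$, with an absolute $O(1)$ term. Because the lower bounds come from shattering, they are obstacles to distribution-free learning as well as to uniform convergence [1].

## 8 CONCLUSIONS

We have shown that the quantity penalized by weight decay controls the sample complexity of transformers of any size. The rate in $m$ is optimal up to logarithms, and the dependence on $R$ is optimal up to a fixed power. We have not determined that power, nor whether the logarithm in Remark 2 is needed.

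The bounds are worst-case, and they are numerically large at the norms of current language models. Theorem 3 shows that a substantially smaller bound must use information beyond $\|\theta\|^2$.

## SUPPLEMENTARY MATERIAL

### A. Tools

Nets need not lie in the set they cover. We use three published facts.

**Fact 1 (dual Sudakov inequality [14]).** For any seminorm $\|\cdot\|_X$ on a Euclidean space, the Euclidean unit ball has a $\delta$-net in $\|\cdot\|_X$ of log-cardinality $\lesssim(\mathbb E\|\xi\|_X/\delta)^2$, where $\xi$ is a standard Gaussian vector.

Apply this to $\|w\|_X=\|\langle w,\Psi\rangle\|_{L^q(\rho)}$, where $\rho$ is any probability measure, $q\ge2$ and $|\Psi|\le b_2$. Gaussian moment bounds give $\mathbb E\|\xi\|_X\le b_2\sqrt q$. Hence
$$\{\langle w,\Psi\rangle:|w|\le b_1\}\ \text{ has a $\delta$-net in $L^q(\rho)$ of log-cardinality }\lesssim q\,(b_1b_2/\delta)^2. \tag{6}$$

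**Fact 2 ([15]).** For $p\ge2$, martingale differences with values in $L^p$ satisfy
$$\mathbb E\Big\|\sum_k\xi_k\Big\|_p^2\le(p-1)\sum_k\mathbb E\|\xi_k\|_p^2.$$
This includes $\mathbb R^d$-valued functions, since Euclidean space embeds isometrically in $L^p$.

**Fact 3 (Dudley's bound; see [3, Lemma A.5]).** Suppose a $[-1,1]$-valued class has empirical $L^2$ covering numbers $N(\varepsilon)$. For each $\varepsilon_0\in(0,1]$, its empirical Rademacher complexity is
$$\lesssim\varepsilon_0+m^{-1/2}\int_{\varepsilon_0}^1\sqrt{\log N(\varepsilon)}\,d\varepsilon.$$

We also need an elementary lemma. For a probability vector $\rho$, scores $\beta_t$ and vectors $v_t$, define
$$\mathrm{lse}(\beta)=\log\sum_t\rho_te^{\beta_t},\qquad \mathrm{Att}(\beta,v)=\sum_t\rho_te^{\beta_t-\mathrm{lse}(\beta)}v_t.$$

**Lemma 1.** *Suppose $|\beta_t|,|\beta'_t|\le a$ and $|v_t|,|v_t'|\le1$. For $p\ge2$, with norms taken in $L^p(\rho)$,*
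$$|\mathrm{Att}(\beta,v)-\mathrm{Att}(\beta',v')|\le e^{2a/p}\big(\|\beta-\beta'\|+\|v-v'\|\big),$$
$$|\mathrm{lse}(\beta)-\mathrm{lse}(\beta')|\le e^{2a/p}\|\beta-\beta'\|.$$

*Proof.* Move along the segment from $(\beta,v)$ to $(\beta',v')$, and let $\pi$ be the current softmax weights. The derivative of $\mathrm{lse}$ is $\mathbb E_\pi\dot\beta$. The derivative of $\mathrm{Att}$ is
$$\mathbb E_\pi\dot v+\mathbb E_\pi\big[\dot\beta\,(v-\mathbb E_\pi v)\big].$$
By Cauchy–Schwarz and $|v_t|\le1$, the last term has norm at most $\|\dot\beta\|_{L^2(\pi)}$. Since $\pi\le e^{2a}\rho$, every function $f$ satisfies
$$\|f\|_{L^1(\pi)}\le\|f\|_{L^2(\pi)}\le\|f\|_{L^p(\pi)}\le e^{2a/p}\|f\|_{L^p(\rho)}.$$
Integrating along the segment proves both claims. ∎

### B. Proof of Proposition 1

For any factors,
$$\|OV\|_\star\le\|O\|_F\|V\|_F\le\tfrac12\big(\|O\|_F^2+\|V\|_F^2\big).$$
The same bounds hold for $A=Q^\top K$ and for $\sum_k|u_k||w_k|$. Also $\|C\|_F\le\sqrt R\le R$. Thus $S=a=R$ is admissible.

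Within one block, let $2\alpha$, $2\beta$ and $2\gamma$ be the sums of the squared entries of the $(Q,K)$, $(V,O)$ and $(U,W)$ matrices, respectively. The block contributes at most $(1+\beta+2\alpha\beta)(1+\gamma)$ to $\prod_l(1+\lambda_l)$.

Since $2\alpha\beta\le(\alpha+\beta)^2/2$, this contribution is at most $e^{\alpha+\beta+\gamma}$. The product over blocks is therefore at most $e^{R/2}$.

The contribution is also at most $(1+2\alpha)(1+\beta)(1+\gamma)$. The numbers $2\alpha+\beta+\gamma$ sum to at most $R$ over blocks. The AM–GM inequality on the $3L$ factors gives $(1+R/(3L))^{3L}$. ∎

### C. Proof of Proposition 2

Normalization is the projection onto the unit ball, so $|n-n'|\le\Delta:=|h-h'|$ pointwise. This settles the perceptron sublayers.

For a head, the scores $\beta(z,z')=n(z)^\top An(z')$ are bounded by $a$, and
$$|\beta-\beta'|(z,z')\le\|A\|\big(\Delta(z)+\Delta(z')\big).$$
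Let $\nu_2(z,z')=\nu(z)M(z,z')$. Its first marginal is $\nu$, and by (5) its second marginal is at most $2\nu$. Apply Lemma 1 with $\rho=M(z,\cdot)$ and take the $L^p(\nu)$ norm in $z$. The output of the head changes by at most
$$\|B\|\,e^{2a/p}\,2^{1/p}\,(2\|A\|+1)\,\|\Delta\|_p.$$
Sum over heads and use $2e^{2a}\le e^{3a}$. ∎

### D. Proof of Proposition 3

Put $G=G_0+G_1$. Then $\|G\|\le2b$ and $\|G^\top G-G_0^\top G_0\|_F\le3b^2$. Before normalization, the values, squared norms, scores and logits are linear in known features:
$$\begin{aligned}
\tilde v(z)&=\langle w,h(z)\rangle=\langle G^\top w,\Phi(z)\rangle,\\
r(z)&=|h(z)|^2=|G_0\Phi(z)|^2+\langle G^\top G-G_0^\top G_0,\ \Phi(z)\Phi(z)^\top\rangle,\\
\tilde\beta(z,z')&=h(z)^\top Ah(z')=\langle G^\top AG,\ \Phi(z)\Phi(z')^\top\rangle,\\
\tilde o(z,y)&=(Ch(z))_y=\langle CG,\ e_y\Phi(z)^\top\rangle.
\end{aligned}$$
The term $|G_0\Phi|^2$ is fixed. The products of coefficient norm and feature norm are at most $2b^2$, $3b^4$, $4ab^4$ and $2ab^2$, respectively.

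Let $\nu_3$ be the following law on pairs $(z,y)$. Draw $z\sim\nu$, then take $y$ uniform with probability $1/2$ and $y=y(z)$ otherwise. Use (6) to approximate

- $\tilde v$ within $\delta$ and $r$ within $\delta/a$, in $L^q(\nu)$;
- $\tilde\beta$ within $\delta$ in $L^q(\nu_2)$;
- $\tilde o$ within $\delta$ in $L^q(\nu_3)$.

The total log-cardinality is $\lesssim qa^2b^8/\delta^2$. Denote the approximants by primes, and put $\Delta=|r-r'|$.

Let $\chi(r)=\max(1,r)^{-1/2}$, so that $n=\chi(r)h$ and $0<\chi\le1$. Using $|\sqrt t-1|\le|t-1|$, we have
$$\Big|\frac{\chi(r')}{\chi(r)}-1\Big|\le\Big|\frac{\max(1,r)}{\max(1,r')}-1\Big|\le\Delta. \tag{7}$$

*Values.* The true value $\tilde v\chi(r)$ lies in $[-1,1]$. Approximate it by $\tilde v'\chi(r')$, clipped to that interval. By (7), the error is at most $|\tilde v-\tilde v'|+\Delta$.

*Logits.* Likewise, $\tilde o'\chi(r')$ clipped to $[-a,a]$ has error at most $|\tilde o-\tilde o'|+a\Delta$.

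*Scores.* Clip $\tilde\beta'(z,z')\chi(r'(z))\chi(r'(z'))$ to $[-a,a]$. Its error is at most
$$|\tilde\beta-\tilde\beta'|+2a\big(\Delta(z)+\Delta(z')\big).$$
If $\Delta(z)\le1$, this follows by applying (7) to both factors. Otherwise it holds because the error never exceeds $2a$.

The first marginals of $\nu_2$ and $\nu_3$ equal $\nu$, and the second marginal of $\nu_2$ is at most $2\nu$. All three errors are therefore $O(\delta)$ in the corresponding $L^q$ spaces.

Since $q\ge2a$, Lemma 1 gives $O(\delta)$ approximations in $L^q(\nu)$ to the units of the second and third types. For the third type, the uniform half of $\nu_3$ controls $\mathrm{lse}$, and the other half controls the logit of the label.

For the first type, also replace $\psi$ by an element of a uniform $\delta$-net of the $1$-Lipschitz functions on $[-1,1]$ that vanish at $0$. Such a net has log-cardinality $O(1/\delta)$. Rescaling $\delta$ by a constant finishes the proof. ∎

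### E. Proof of Proposition 4

*The nets apply.* When term $k\in I_l$ is processed, $\hat h^{l-1}=(G_0+G_1)\Phi_D$. The first block of $G_1$ is $E$. A list entry of level $j$ from an earlier sublayer contributes the column $\sqrt{\omega_j}\,u$, where $u$ is its output direction. Entries from the current sublayer contribute zero columns. Thus $\|G_1\|_F^2\le S+\omega(D)$, and $|\Phi_D|^2\le1+\omega(D)$. It follows that $g:=g_k[\hat h^{l-1}]$ belongs to $\mathcal G(D)$, and $\|g-g^{(j)}\|_q\le2^{-j-1}$ for $j\ge1$.

*Size of the list.* The probabilities in step 3 sum to at most $1/3$. The expected contribution of term $k$ to $\omega(D)$ is
$$\sum_j\tau\mu_k4^{-j}\omega_j\le3\mu_k.$$
Its expected contribution to $\mathrm{cost}(D)$ is $\tau\mu_kJ$. Summing with (4) proves the first two claims.

*Bias.* Let $Y_k$ be the function that term $k$ adds to the stream, with $Y_k=0$ if the term is dropped. Write $\mathbb E_k$ for expectation given all earlier draws. Then
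$$\mathbb E_kY_k=\mu_k\,\bar g\,u_k,\qquad \bar g=\sum_{j=1}^J3\cdot2^{-j}\varphi^{(j)}.$$
By Markov's inequality, outside a set of $\nu$-measure at most $J2^{-q}$ we have $|g-g^{(j)}|\le2^{-j}$ for all $0\le j\le J$. At such points no clipping occurs, so the sum telescopes to $g^{(J)}$. Everywhere, $|g-\bar g|\le4$. Since $q=pJ$ and $J^{1/p}\le2$,
$$\|g-\bar g\|_p\le2^{-J}+4(J2^{-q})^{1/p}\le9\cdot2^{-J}. \tag{8}$$

*Variance.* The functions $\xi_k=Y_k-\mathbb E_kY_k$, taken in processing order across all sublayers, are martingale differences. They satisfy
$$\mathbb E\|\xi_k\|_p^2\le4\,\mathbb E\|Y_k\|_p^2\le4\sum_{j=1}^J\tau\mu_k4^{-j}\omega_j^2=36\mu_kJ/\tau.$$
By Fact 2, every partial sum has mean squared norm at most $36pSJ/\tau$.

*Propagation.* We have the identity
$$\hat h^l-h^l=\sum_{i\le l}\big(F_i(\hat h^{i-1})-F_i(h^{i-1})\big)+\sum_{i\le l}\sum_{k\in I_i}\big(\mathbb E_kY_k-\mu_kg_k[\hat h^{i-1}]u_k\big)+\sum_{i\le l}\sum_{k\in I_i}\xi_k.$$
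Put
$$\mathcal E_l=(\mathbb E\|\hat h^l-h^l\|_p^2)^{1/2},\qquad \eta=9S2^{-J}+6\sqrt{pSJ/\tau},\qquad \kappa=e^{3a/p}=e^{1/J}.$$
Proposition 2, (8) and the variance bound give
$$\mathcal E_l\le\eta+\sum_{i\le l}\kappa\lambda_i\mathcal E_{i-1}.$$
By induction, $\mathcal E_l\le\eta\prod_{i\le l}(1+\kappa\lambda_i)$. Since $\kappa\ge1$, Bernoulli's inequality bounds the product by $\Lambda^\kappa$. Finally, $\kappa\le1+2/J$ and $J\ge\log\Lambda$, so $\Lambda^\kappa\le e^2\Lambda\le8\Lambda$. ∎

### F. Proof of Theorem 2

Divide the outputs by $2a$, after subtracting the logarithm of the vocabulary size in the cross-entropy case. The subtraction does not affect Rademacher complexity. The output at each position is then $g[h^{2L}]$ for a unit $g$ of the first or third type, and this is pointwise $1$-Lipschitz in the stream.

Fix a sample and $\varepsilon\in(0,1]$. Take
$$J=\lceil\log_2(600\Lambda S/\varepsilon)\rceil,\qquad \tau=(400\Lambda/\varepsilon)^2\,pSJ.$$
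Apply Markov's inequality with factor $4$ to the squared error, to $\omega(D)$ and to $\mathrm{cost}(D)$. By Proposition 4, for each network some run of Algorithm 1 satisfies
$$\|\hat h^{2L}-h^{2L}\|_p\le16\Lambda\eta\le\varepsilon/2,\qquad \omega(D)\le12S,\qquad \mathrm{cost}(D)\le c_*:=4\tau SJ. \tag{9}$$

We count the lists that can arise in this way, over all networks. Every prefix $D'$ of such a list has $S+\omega(D')\le13S$. By Proposition 3,
$$\log|\mathcal N_j(D')|\le H4^j\qquad\text{for some }1\le H\lesssim qa^2S^4.$$
Given a prefix $D'$ and the next level $j$, the next entry is determined by one element of $\mathcal N_j(D')$ and one of $\mathcal N_{j-1}(D')$. Each sequence of levels therefore admits at most $e^{2Hc_*}$ lists. The numbers $4^{j_i}$ form a composition of an integer at most $c_*$, so there are at most $2^{c_*}$ sequences of levels.

For each such list, take an $(\varepsilon/5)$-net of $\mathcal G(D)$ in $L^q(\nu)$, of log-cardinality $\lesssim H/\varepsilon^2$. Since $g[\hat h^{2L}]\in\mathcal G(D)$ and $q\ge p$, (9) shows that the union of these nets approximates every $g[h^{2L}]$ within $0.7\varepsilon$ in $L^p(\nu)$. By (5) and Jensen's inequality, the corresponding sequence outputs differ by at most $2^{1/p}\cdot0.7\varepsilon\le\varepsilon$ in empirical $L^2$. Hence
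$$\log N(\varepsilon)\ \lesssim\ Hc_*+H/\varepsilon^2\ \lesssim\ \Lambda^2a^4S^6J^5/\varepsilon^2.$$

Let $\varepsilon_0=\Lambda a^2S^3/\sqrt m$. If $\varepsilon_0\ge1$, the theorem follows because the normalized outputs are bounded by $1$. Otherwise $J\lesssim\log(em)$ for all $\varepsilon\ge\varepsilon_0$, and Fact 3 bounds the normalized complexity by $O(\varepsilon_0\log^{7/2}(em))$. Multiplying by $2a$ proves the theorem. ∎

### G. Proof of Remark 2

A rotary score equals $n_s^\top A(s,t)n_t$ with $\|A(s,t)\|\le\|Q\|_F\|K\|_F$. Sections B and C are therefore unchanged, and only the net for $\tilde\beta$ in Section D must be replaced.

We have $\tilde\beta=\sum_{f\le F}\langle\Omega_f,\Psi_f\rangle$, where, up to the order of tensor indices,
$$\Omega_f=(Q_fG)\otimes(K_fG),\qquad \Psi_f=R_f\otimes\Phi(z)\otimes\Phi(z').$$
Here $\sum_f|\Omega_f|\le4ab^2$ by Cauchy–Schwarz, and $|\Psi_f|\le\sqrt2\,b^2$. Rescale both bounds to $1$. Then $\tilde\beta$ is a convex combination of functions $\langle\Omega,\Psi_f\rangle$ with $|\Omega|\le1$.

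By Fact 2, some average of $k=\lceil16q/\delta^2\rceil$ independently drawn terms is within $\delta/2$ of $\tilde\beta$ in $L^q(\nu_2)$. For each of the $F^k$ index sequences, such averages are linear functionals of norm at most $1$ of the feature $k^{-1/2}(\Psi_{f_1},\dots,\Psi_{f_k})$. Applying (6) gives a $\delta$-net of log-cardinality $\lesssim q\log(2F)/\delta^2$. Undoing the scaling, Proposition 3 holds with an extra factor $\log(2F)$. ∎

### H. Proof of Theorem 3

Take $d=m+1$ and $X_i=(e_{m+1},-e_{m+1},e_i)$ for $i\le m$. Given $I\subseteq\{1,\dots,m\}$, set
$$Ee_{m+1}=e_2,\qquad Ee_i=\mathbf 1\{i\in I\}\,e_1/\sqrt m\quad(i\le m),\qquad C=e_1^\top.$$
These weights contribute at most $3$ to $\|\theta\|^2$. The initial stream has the form $(e_2,-e_2,\zeta e_1)$ with $\zeta\ge0$. Write $\bar\zeta=\min(1,\zeta)$. We use two kinds of sublayer, each with a parameter $\gamma$.

*Perceptron.* One neuron with $u=w=\sqrt\gamma\,e_1$ costs $2\gamma$. It leaves the first two positions unchanged and replaces $\zeta$ by $\zeta+\gamma\bar\zeta$. The new value of $\bar\zeta$ is at least $\min\{1,(1+\gamma)\bar\zeta\}$.

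*Attention.* One head with $Q=\sqrt\gamma\,e_1^\top$, $K=V=\sqrt\gamma\,e_2^\top$ and $O=\sqrt\gamma\,e_1$ costs $4\gamma$. At the first two positions all scores vanish and the values cancel, so nothing changes. At the last position, $\zeta$ increases by
$$\gamma\,\phi(\gamma\bar\zeta),\qquad \phi(t)=\frac{2\sinh t}{1+2\cosh t}.$$
The function $\phi$ is increasing, and $\phi(t)\ge\min(1,t)/3$ for $t\ge0$. For $\gamma\ge3$, the new value of $\bar\zeta$ is therefore at least $\min\{1,\gamma^2\bar\zeta/3\}$.

Both sublayers preserve $\zeta=0$. The output is thus $0$ for $i\notin I$. For $i\in I$ it equals a number $\zeta_*$ that does not depend on $i$ or $I$. The sample is shattered with margin $\zeta_*/2$, and choosing $I=\{i:\epsilon_i=1\}$ gives $\mathfrak R_m\ge\zeta_*/2$.

For unrestricted depth, use only perceptrons, with $\gamma=(R-3)/(2L)$. As $L\to\infty$, $(1+\gamma)^L$ tends to $e^{(R-3)/2}>e^{R/2}/5$. For large $L$ we get $\zeta_*\ge\min\{1,e^{R/2}/(5\sqrt m)\}$, which proves the first bound.

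For $L$ blocks, use both sublayers with $\gamma=R/(7L)\ge3$. The total squared norm is at most $6R/7+3\le R$. Moreover,
$$\zeta_*\ge\min\{1,(\gamma^3/3)^L/\sqrt m\},\qquad \gamma^3/3\ge(R/(11L))^3.$$
This proves the second bound. ∎
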